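# On the local superlinear convergence of safeguarded quasi-Newton methods for nonlinear complementarity problems under an error bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Least-change secant-update (LCSU) methods for the nonlinear complementarity problem are known to converge locally and superlinearly under a nonsingularity assumption on the Min reformulation. We safeguard the step of these methods and replace that assumption by a local error bound. Solutions may be nonisolated and degenerate, and monotonicity is not required. Suppose that the Jacobian is Lipschitz continuous and that the initial point and matrix are accurate enough. Then every secant update satisfying the least-change hypotheses at nearby solutions, including those of Broyden and Schubert, gives q-superlinear convergence, with error $O((K/k)^{k/2})$ for an explicit $K$. Each iteration evaluates the mapping once and uses no derivatives. A bounded number of iterations may need a combinatorial search; in all the others the step comes from a linear system or a truncated least-squares problem. The error bound is necessary for the estimates obtained.

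*Keywords:* Nonlinear complementarity problems; Quasi-Newton methods; Error bounds; Nonisolated solutions

## 1. Introduction

Let $F=(f_1,\dots,f_n):\mathbb R^n\to\mathbb R^n$ be continuously differentiable. The nonlinear complementarity problem (NCP) asks for $x\ge0$ with $F(x)\ge0$ and $\langle x,F(x)\rangle=0$. Its solution set $S$ is the set of zeros of the Min function
$$G(x)=\min\{x,F(x)\}. \tag{1}$$

Lopes, Martínez and Pérez [14] applied the LCSU theory of [16] to (1). Their main result, Theorem 2.6, gives local linear convergence to a solution $x^*$, and superlinear convergence under a secant-type condition. It requires the nonsingularity condition of Definition 1.2 below. Related results are given in [19]. Quasi-Newton methods with complementarity subproblems are analyzed in [1,2] under semistability or metric regularity conditions. For the NCP, all these hypotheses force $x^*$ to be isolated (see [7] for metric regularity).

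Nonisolated solutions have mostly been treated with exact or nearly exact Jacobians. The framework of [10] assumes an error bound and the existence of short solutions of the subproblems. The LP-Newton method [8] converges quadratically under error bounds for the individual branches of $S$ [11]. The method of [4] requires monotonicity. Lee and Wright [12] use positive semidefinite approximations whose errors are bounded by a power of the residual. They also show that, for their scheme, the Dennis–Moré condition [6] is not sufficient for superlinear convergence at degenerate solutions.

The closest work on secant methods is that of Martínez and Fernández [17,18]. They obtain linear and superlinear convergence to nonisolated solutions of smooth constrained equations. However, the usual smooth form of the NCP, $F(x)=w$, $x_iw_i=0$, $x,w\ge0$, can lack an error bound even in the setting of [14]. For $n=1$ and $F(x)=x$, the point $x=w=t$ has residual $t^2$ and is at distance $\sqrt2\,t$ from the solution.

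In this work the nonsingularity condition is replaced by the local error bound $\operatorname{dist}(x,S)\le\kappa|G(x)|$. We keep the updates of [14], assume its smoothness and least-change hypotheses at the solutions near $x^*$, and still require a good initial point and matrix. The step of [14] is used whenever its matrix is safely invertible, and is replaced otherwise. We prove q-superlinear convergence for all the secant updates of the family, with an explicit rate. The theorem of [14] is recovered as a special case. We know of no earlier secant method for the NCP that converges superlinearly with the error bound as its only regularity assumption.

Several ingredients are known. Index identification and the resulting overdetermined systems come from [5,9], and are used for nonisolated solutions in [4]. Truncated pseudoinverses of exact Jacobians are used in [20]. The bounded deterioration argument follows [16], and the passage from square-summable ratios to an explicit rate appears in [3,13].

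What is new is the treatment of inexact matrices. Secant matrices need not converge to the Jacobian, so we keep the truncation threshold bounded away from zero. We show that the error caused by truncation is proportional to the distance from the *new* iterate to the limit. It can therefore be absorbed, and the Dennis–Moré condition is again sufficient.

Section 2 contains the algorithm and its convergence theory, ending with the main result, Theorem 2.4. Section 3 compares the error bound with earlier assumptions. Section 4 contains final remarks.

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, $[A]_i$ for the $i$th row of $A$, and $\boldsymbol e_i$ for the $i$th coordinate row. The open ball with center $x$ and radius $\varepsilon$ is $\mathcal B(x,\varepsilon)$. We often use the inequality $|\min\{a,b\}-\min\{a',b'\}|\le|a-a'|+|b-b'|$ for vectors.

**Definition 1.1.** An index $i$ is *degenerate* at $x^*\in S$ if $x_i^*=f_i(x^*)=0$.

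**Definition 1.2.** The *nonsingularity condition* (assumption (A3) of [14]) holds at $x^*\in S$ if every matrix $B_*$ of the following form is nonsingular: $[B_*]_i=\boldsymbol e_i$ if $f_i(x^*)>0$, $[B_*]_i=f_i'(x^*)$ if $x^*_i>0$, and $[B_*]_i$ is either of these rows if $i$ is degenerate.

## 2. A local convergence theory for $G(x)=0$

### 2.1. The basic algorithm

Let $x\notin S$, let $A$ approximate $F'(x)$, and let $\mu\in(0,1]$. Put
$$r=|G(x)|,\qquad \Psi(s)=\min\{x+s,\;F(x)+As\}.$$
We call $s$ *$(t,\mu)$-acceptable* if $|\Psi(s)|\le tr$ and $\mu|s|\le tr$.

As in [14], let $B$ have the rows
$$[B]_i=\begin{cases}\boldsymbol e_i&\text{if }x_i<f_i(x),\\ [A]_i&\text{if }x_i>f_i(x),\\ \boldsymbol e_i\text{ or }[A]_i&\text{if }x_i=f_i(x).\end{cases} \tag{2}$$
We also define
$$\tau=\frac{(1+|A|)\,r}{\mu},\qquad I=\{i:x_i\le\tau\},\qquad J=\{i:f_i(x)\le\tau\}. \tag{3}$$
Since $\tau\ge r$, every index belongs to $I\cup J$. Let $H(y)=(y_I,F(y)_J)$, and let $C$ have the rows $\boldsymbol e_i$, $i\in I$, followed by $[A]_i$, $i\in J$. If $C=\sum_j\sigma_ju_jv_j^T$ is a singular value decomposition, put
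$$C_\mu^\dagger=\sum_{\sigma_j>\mu}\sigma_j^{-1}v_ju_j^T .$$

**Algorithm 2.1.** Let $x^0$ and $\mu_0\in(0,1]$ be given. For $k=0,1,\dots$, stop if $G(x^k)=0$. Otherwise choose $A_k$, form the objects above with $(x,A,\mu)=(x^k,A_k,\mu_k)$, and set $x^{k+1}=x^k+s^k$, where $s^k$ is given by the first applicable rule.

1. *Ordinary iteration.* If $B$ is nonsingular and $\mu|B^{-1}|\le1/8$, take $s^k=-B^{-1}G(x)$ and $\mu_{k+1}=\mu$.
2. *Truncated iteration.* If $-C_\mu^\dagger H(x)$ is $(1/8,\mu)$-acceptable, take it as $s^k$ and set $\mu_{k+1}=\mu$.
3. *Special iteration.* Let $\mu_{k+1}$ be the first of $\mu,\mu/2,\mu/4,\dots$ for which a $(1/32,\mu_{k+1})$-acceptable vector exists. Take any such vector as $s^k$.

All three rules give $s^k\neq0$, and none of them needs a new value of $F$.

For each trial threshold, the existence question in rule 3 is decided by convex problems. Form (3) with that threshold. For an acceptable $s$, the minimum in $\Psi_i(s)$ must be attained by the second argument if $i\notin I$, and by the first if $i\notin J$, because the other argument exceeds $r/32$. Once the smaller argument is prescribed for each $i\in I\cap J$, the acceptable vectors form a convex set. So there are at most $2^{\#(I\cap J)}$ convex feasibility problems.

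We write
$$r_k=|G(x^k)|,\qquad \rho^k=F(x^{k+1})-F(x^k)-A_ks^k .$$
If the algorithm stops, we continue $x^k$ and $\mu_k$ as constant sequences. Statements about iterations refer to those actually performed, and finite termination counts as superlinear convergence.

### 2.2. Local assumptions and convergence results

The following assumptions are numbered to match (A1)–(A3) of [14]. They involve a common radius $\tilde\varepsilon>0$.

**(B1)** $x^*\in S$.

**(B2)** There is $\gamma>0$ such that $|F'(x)-F'(z)|\le\gamma|x-z|$ for all $x\in\mathcal B(x^*,\tilde\varepsilon)$ and $z\in S\cap\mathcal B(x^*,\tilde\varepsilon)$.

**(B3)** There is $\kappa\ge1$ such that $\operatorname{dist}(x,S)\le\kappa|G(x)|$ for all $x\in\mathcal B(x^*,\tilde\varepsilon)$.

Throughout this subsection we assume only (B1) and (B3). Let $m$ be the number of degenerate indices at $x^*$, and put
$$L=2+|F'(x^*)|,\qquad \nu=\min\Big\{\mu_0,\frac1{64\kappa}\Big\}.$$
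Fix $\eta\in(0,\nu^2/L]$, and note that $\eta\le\nu$. By continuity there is $\varepsilon_1\in(0,\tilde\varepsilon]$ such that every $x\in U=\mathcal B(x^*,\varepsilon_1)$ satisfies $|F'(x)-F'(x^*)|\le\eta/2$ and
$$x_i>\frac{L|G(x)|}{\nu}\ \text{ if }x_i^*>0,\qquad f_i(x)>\frac{L|G(x)|}{\nu}\ \text{ if }f_i(x^*)>0. \tag{4}$$
Then $F$ and $G$ are $L$-Lipschitz on $U$. If $|A-F'(x^*)|\le\eta/2$, we have $1+|A|\le L$ and
$$|F(y')-F(y)-A(y'-y)|\le\eta|y'-y|\qquad(y,y'\in U). \tag{5}$$

For such $A$, for $x\in U\setminus S$ and for $\mu\ge\nu$, we have $\tau\le Lr/\nu$. Hence (4) gives
$$i\in I\ \Rightarrow\ x_i^*=0,\qquad i\in J\ \Rightarrow\ f_i(x^*)=0. \tag{6}$$
In particular $\#(I\cap J)\le m$. Likewise, (2) can select $\boldsymbol e_i$ only if $x_i^*=0$, and $[A]_i$ only if $f_i(x^*)=0$.

The first two lemmas describe the truncated step.

**Lemma 2.1.** *Let $s=-C_\mu^\dagger h$. For every $d\in\mathbb R^n$,*
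$$\max\{\mu|s|,\ |h+Cs|\}\le\mu|d|+|h+Cd|, \tag{7}$$
$$|h+Cs|\le\mu|d-s|+|h+Cd|. \tag{8}$$

**Proof.** The matrices $C_\mu^\dagger C$ and $\Pi=\mathrm{Id}-CC_\mu^\dagger$ are orthogonal projectors. Moreover $|C_\mu^\dagger|\le1/\mu$ and $|\Pi C|\le\mu$. The bound on $\mu|s|$ follows from
$$s=C_\mu^\dagger Cd-C_\mu^\dagger(h+Cd).$$
Since $h+Cs=\Pi h$, we have both
$$h+Cs=\Pi(h+Cd)-\Pi Cd$$
and
$$h+Cs=\Pi(h+Cs)=\Pi(h+Cd)-\Pi C(d-s).$$
These identities give the other two bounds. □

**Lemma 2.2.** *If $\mu|s|\le r$, then $|\Psi(s)|\le|H(x)+Cs|$.*

**Proof.** Put $u=x+s$ and $w=F(x)+As$, so that $H(x)+Cs=(u_I,w_J)$. If $i\notin I$, then $i\in J$ and $u_i>\tau-|s|\ge0$, so $|\Psi_i(s)|\le|w_i|$. If $i\notin J$, then $i\in I$ and $w_i>\tau-|A||s|\ge0$, so $|\Psi_i(s)|\le|u_i|$. If $i\in I\cap J$, then $\Psi_i(s)^2\le u_i^2+w_i^2$. Summing the squares proves the claim. □

The next lemma analyzes one iteration. Put $\varepsilon_2=\nu\varepsilon_1/L$.

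**Lemma 2.3.** *Suppose that $x^k\notin S$, $|x^k-x^*|\le\varepsilon_2$, $|A_k-F'(x^*)|\le\eta/2$ and $\nu\le\mu_k\le\mu_0$. Then iteration $k$ is well defined, $\nu\le\mu_{k+1}\le\mu_k$, $x^{k+1}\in U$, and*
$$\mu_{k+1}|s^k|\le t\,r_k,\qquad r_{k+1}\le2t\,r_k, \tag{9}$$
*where $t=1/32$ if the iteration is special and $t=1/8$ otherwise. An ordinary iteration also satisfies*
$$r_{k+1}\le\frac{L}{4\nu}\,|\rho^k|. \tag{10}$$

**Proof.** Let $z$ be a solution nearest to $x^k$ and put $d=z-x^k$. Then $|z-x^*|\le2\varepsilon_2$, so $z\in U$. By (B3) and (5), $|d|\le\kappa r_k$ and
$$|\Psi(d)|=|\Psi(d)-G(z)|\le\eta|d|\le r_k/64 .$$
Thus $d$ is $(1/32,\mu')$-acceptable whenever $\mu'\le1/(32\kappa)$. Rule 3 therefore terminates, and it only halves thresholds larger than $1/(32\kappa)$. This proves $\mu_{k+1}\ge\nu$.

The first inequality in (9) follows directly from the three rules. It gives $|s^k|\le L\varepsilon_2/(8\nu)=\varepsilon_1/8$, so $x^{k+1}\in U$. In a truncated or special iteration, (5) yields
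$$r_{k+1}\le|\Psi(s^k)|+|\rho^k|\le tr_k+\eta\,tr_k/\nu\le2tr_k .$$

In an ordinary iteration, $B(x^{k+1}-x^*)=B(x^k-x^*)-G(x^k)$. If (2) selects $\boldsymbol e_i$, the $i$th component of this vector is $-x_i^*=0$. If it selects $[A_k]_i$, then $f_i(x^*)=0$, and the component equals that of
$$F(x^*)-F(x^k)-A_k(x^*-x^k)=\rho^k+\big[F(x^*)-F(x^{k+1})-A_k(x^*-x^{k+1})\big].$$
Consequently
$$|x^{k+1}-x^*|\le\frac1{8\nu}\big(|\rho^k|+\eta|x^{k+1}-x^*|\big).$$
Since $\eta\le\nu$, we get $|x^{k+1}-x^*|\le|\rho^k|/(4\nu)$, and (10) follows. Finally, $|\rho^k|\le\eta r_k/(8\nu)$, so $r_{k+1}\le L\eta r_k/(32\nu^2)\le r_k/32$. □

We can now prove a theorem of two neighborhoods.

**Theorem 2.1.** *Assume (B1) and (B3). Suppose that $|x^0-x^*|\le\nu\varepsilon_2/L$ and $|A_k-F'(x^*)|\le\eta/2$ for all $k$. Then Algorithm 2.1 is well defined and $x^k$ converges to some $\hat x\in S\cap U$. With $e_k=|x^k-\hat x|$, we have for all $k$*
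$$|s^k|\le\frac{r_k}{8\nu},\qquad r_{k+1}\le\frac{r_k}4,\qquad \frac{r_k}L\le e_k\le\frac{r_k}{6\nu}. \tag{11}$$

**Proof.** If Lemma 2.3 applies to iterations $0,\dots,k$, then
$$|x^{k+1}-x^*|\le|x^0-x^*|+\frac{r_0}{8\nu}\sum_{j\ge0}4^{-j}\le\frac L\nu\,|x^0-x^*|\le\varepsilon_2. \tag{12}$$
By induction the lemma applies to every iteration, which gives the first two inequalities in (11). The steps are therefore summable, and the limit $\hat x$ lies in $S\cap U$. Summing the steps from $k$ on gives $e_k\le r_k/(6\nu)$. The Lipschitz continuity of $G$ gives $r_k\le Le_k$. □

The following theorem is the central estimate. Put $\ell=\log_2(\mu_0/\nu)$ and
$$N=\frac{\ell(\ell+5)}2+m\Big(2+\log_4\frac{8\sqrt m\,L}{\nu}\Big), \tag{13}$$
where the second term is zero if $m=0$.

**Theorem 2.2.** *Under the hypotheses of Theorem 2.1, all iterations, with at most $N$ exceptions, are ordinary or truncated and satisfy*
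$$\frac{r_{k+1}}{r_k}\le c\,\frac{|\rho^k|}{|s^k|},\qquad c=\frac{L}{32\nu^2}. \tag{14}$$

**Proof.** Let $H_k$ and $C_k$ be the objects of Section 2.1 associated with $(x^k,A_k,\mu_k)$. Put $p=\lceil(\ell+1)/2\rceil$, so that $4^{-p}\mu_0/\nu\le1/2$. Call iteration $k$ *settled* if

- (i) $\mu_k=\mu_{k+1}=\dots=\mu_{k+p+1}$;
- (ii) $|H_k(\hat x)|\le r_{k+1}/4$.

*At most $N$ iterations are not settled.* The threshold decreases at most $\ell$ times. Each decrease violates (i) for at most $p+1\le(\ell+5)/2$ values of $k$.

To treat (ii), put $a_i=\max\{\hat x_i,f_i(\hat x)\}$. Each index $i$ contributes at most one nonzero component to $H_k(\hat x)$, and its value is $a_i$.

An index that is not degenerate at $x^*$ contributes none. Indeed, if $x_i^*>0$, then $i\notin I$ by (6). Also $\hat x_i>0$ by (4), so $f_i(\hat x)=0$. The case $f_i(x^*)>0$ is symmetric.

Hence, if (ii) fails, one of the $m$ degenerate indices contributes a component $a_i>r_{k+1}/(4\sqrt m)$. The corresponding component of $H_k(x^k)$ is at most $Lr_k/\nu$. Therefore $a_i\le Lr_k/\nu+Le_k\le2Lr_k/\nu$.

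If the same index $i$ occurs for $k_1<k_2$, then
$$0<\frac{\nu a_i}{2L}\le r_{k_2}\le4^{-(k_2-k_1-1)}r_{k_1+1}<4^{-(k_2-k_1-1)}\,4\sqrt m\,a_i .$$
So each index occurs for at most $2+\log_4(8\sqrt mL/\nu)$ values of $k$. This proves the count.

*Estimates for a settled iteration.* Let $k$ be settled, and write $\mu=\mu_k$. By (i), (9) and (11),
$$\mu e_{k+1}\le\sum_{j=k+1}^{k+p}\frac{r_j}8+\mu e_{k+p+1}\le\frac{r_{k+1}}6+\frac{\mu_0\,4^{-p}\,r_{k+1}}{6\nu}\le\frac{r_{k+1}}4. \tag{15}$$

Put $h=H_k(x^k)$ and $d=\hat x-x^k$. The vector $H_k(\hat x)-(h+C_kd)$ consists of zeros and of the $J$-components of
$$F(\hat x)-F(x^k)-A_kd=\rho^k+\big[F(\hat x)-F(x^{k+1})-A_k(\hat x-x^{k+1})\big].$$
We apply (5) to each side of this identity. With (ii) and $\eta\le\mu$, this gives
$$|h+C_kd|\le\frac{r_{k+1}}4+\mu e_k, \tag{16}$$
$$|h+C_kd|\le\frac{r_{k+1}}4+|\rho^k|+\mu e_{k+1}. \tag{17}$$

*A settled iteration is not special.* Suppose that it is. Since $\mu_{k+1}=\mu$, (9) gives $\mu|s^k|\le r_k/32$ and $r_{k+1}\le r_k/16$. By (15),
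$$\mu e_k\le\mu|s^k|+\mu e_{k+1}\le3r_k/64 .$$
Then (16) gives
$$\mu|d|+|h+C_kd|\le2\mu e_k+r_{k+1}/4\le7r_k/64<r_k/8 .$$
By (7) and Lemma 2.2, the trial vector of rule 2 is $(1/8,\mu)$-acceptable. So rule 3 is not reached, a contradiction.

*A settled iteration satisfies (14).* If it is truncated, we use Lemma 2.2, (8), (17) and (15). Since $d-s^k=\hat x-x^{k+1}$,
$$\begin{aligned}r_{k+1}&\le|\Psi(s^k)|+|\rho^k|\le|h+C_ks^k|+|\rho^k|\\&\le2\mu e_{k+1}+\frac{r_{k+1}}4+2|\rho^k|\le\frac34r_{k+1}+2|\rho^k| .\end{aligned}$$
Thus $r_{k+1}\le8|\rho^k|$. As $L/(4\nu)\ge32$, inequality (10) holds for truncated as well as ordinary settled iterations. Dividing it by $r_k\ge8\nu|s^k|$ gives (14). □

By (11), every iteration satisfies
$$\frac{e_{k+1}}{e_k}\le\frac L{6\nu}\,\frac{r_{k+1}}{r_k}. \tag{18}$$
This leads to a result of Dennis–Moré type.

**Theorem 2.3.** *Under the hypotheses of Theorem 2.1, if*
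$$\lim_{k\to\infty}\frac{|(A_k-F'(\hat x))s^k|}{|s^k|}=0,$$
*then $x^k$ converges q-superlinearly to $\hat x$.*

**Proof.** Since $F'$ is continuous and $x^k\to\hat x$, we have $\rho^k=(F'(\hat x)-A_k)s^k+o(|s^k|)$. Hence $|\rho^k|/|s^k|\to0$. Inequality (14) holds for all large $k$, and (18) completes the proof. □

### 2.3. The LCSU family

We use the setting of [14,16]. For $x\ne y$, let $V(x,y)$ be an affine subspace of $\mathbb R^{n\times n}$. Let $\|\cdot\|_{xy}$ and $\|\cdot\|$ be norms on $\mathbb R^{n\times n}$ induced by scalar products. Let $P_{xy}$ be the orthogonal projection onto $V(x,y)$ with respect to $\|\cdot\|_{xy}$.

**Algorithm 2.2.** Given $x^0$, $A_0$ and $\mu_0\in(0,1]$, apply Algorithm 2.1 with
$$A_{k+1}=P_{x^kx^{k+1}}(A_k).$$

Put $\sigma_z(x,y)=\max\{|x-z|,|y-z|\}$. We assume that there are $\alpha_1,\alpha_2>0$ with the following properties, for all distinct $x,y\in\mathcal B(x^*,\tilde\varepsilon)$ and all $z\in S\cap\mathcal B(x^*,\tilde\varepsilon)$.

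**(B4)** Some $\bar A\in V(x,y)$ satisfies $\|\bar A-F'(z)\|\le\alpha_1\sigma_z(x,y)$.

**(B5)** Every matrix $A$ satisfies
$$\|A\|_{xy}\le[1+\alpha_2\sigma_z(x,y)]\,\|A\|,\qquad \|A\|\le[1+\alpha_2\sigma_z(x,y)]\,\|A\|_{xy}.$$

If $x^*$ is isolated and $\tilde\varepsilon$ is small, the only choice is $z=x^*$. Then (B2), (B4) and (B5) are local forms of (A2), (A4) and (A5) of [14].

We speak of a *secant update* if $A(y-x)=F(y)-F(x)$ for all $A\in V(x,y)$. For the standard examples, let both norms be the Frobenius norm, and let $\mathcal A$ be an affine space containing $F'(x)$ for all $x\in\mathcal B(x^*,\tilde\varepsilon)$. Take
$$V(x,y)=\{A\in\mathcal A:A(y-x)=F(y)-F(x)\}.$$
Then (B5) is trivial, and (B4) follows from (B2) with $\bar A=\int_0^1F'(x+t(y-x))\,dt$. This covers Broyden's update, Schubert's sparse update and, for symmetric Jacobians, the Powell symmetric Broyden update.

We need bounded deterioration in a squared form.

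**Lemma 2.4.** *Assume (B4) and (B5). There is $\alpha_3>0$ such that, for $x,y,z$ as in these assumptions and $\|A-F'(z)\|\le1$, the matrix $A^+=P_{xy}(A)$ satisfies*
$$\|A^+-F'(z)\|^2+\|A^+-A\|^2\le\|A-F'(z)\|^2+\alpha_3\sigma_z(x,y).$$

**Proof.** Write $\sigma=\sigma_z(x,y)\le2\tilde\varepsilon$, and take $\bar A$ from (B4). Since $A^+$ is an orthogonal projection,
$$\|A^+-\bar A\|_{xy}^2+\|A^+-A\|_{xy}^2=\|A-\bar A\|_{xy}^2 .$$
By (B4) and (B5),
$$\|A^+-\bar A\|^2+\|A^+-A\|^2\le(1+\alpha_2\sigma)^4\big(\|A-F'(z)\|+\alpha_1\sigma\big)^2\le\|A-F'(z)\|^2+c'\sigma .$$
In particular $\|A^+-\bar A\|$ is bounded, so
$$\|A^+-F'(z)\|^2\le\big(\|A^+-\bar A\|+\alpha_1\sigma\big)^2\le\|A^+-\bar A\|^2+c''\sigma .$$
The constants $c'$ and $c''$ depend only on $\alpha_1,\alpha_2,\tilde\varepsilon$. Take $\alpha_3=c'+c''$. □

The main theorem collects these results.

**Theorem 2.4.** *Assume (B1)–(B5). Let $\mu_0\in(0,1]$ and $q\in(0,1)$, and define $N$ by (13). There are $\bar\varepsilon,\bar\delta>0$ such that, if*
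$$|x^0-x^*|\le\bar\varepsilon\qquad\text{and}\qquad\|A_0-F'(x^*)\|\le\bar\delta,$$
*then Algorithm 2.2 has the following properties.*

*(a) It is well defined, $x^k$ converges to a solution $\hat x$, and (11) holds.*

*(b) All iterations, with at most $N$ exceptions, are ordinary or truncated and satisfy $|x^{k+1}-\hat x|\le q\,|x^k-\hat x|$.*

*(c) If $|(A_{k+1}-F'(\hat x))s^k|/|s^k|\to0$, the convergence is q-superlinear.*

*(d) For a secant update the convergence is always q-superlinear. Moreover,*
$$\sum_k\Big(\frac{r_{k+1}}{r_k}\Big)^2\le\frac{N+1}{16},$$
*and for $k\ge1$,*
$$|x^k-\hat x|\le\frac L{6\nu}\Big(\frac{N+1}{16\,k}\Big)^{k/2}|x^0-\hat x| .$$

**Proof.** Take $\eta=q\nu^3/L^2$ in Section 2.2, and require $\bar\varepsilon\le\nu\varepsilon_2/L$. Choose $\beta$ such that $|A|\le\beta\|A\|$ and $\|A\|\le\beta|A|$ for all $A$. The limit of the sequence is not known in advance, so we measure $A_k$ against a moving reference. Let $z^k$ be a solution nearest to $x^k$, and put
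$$W_k=\|A_k-F'(z^k)\|^2 .$$

Suppose that $W_j\le1$ and $|A_j-F'(x^*)|\le\eta/2$ for all $j\le k$. Then Lemma 2.3 and (12) apply through iteration $k$, and
$$|z^j-x^*|\le2|x^j-x^*|\le2L\bar\varepsilon/\nu<\varepsilon_1\qquad(j\le k+1).$$
Since $\kappa\le1/(64\nu)$, for $j\le k$ we have
$$\sigma_{z^j}(x^j,x^{j+1})\le\kappa r_j+|s^j|\le r_j/\nu$$
and
$$|z^{j+1}-z^j|\le\kappa r_{j+1}+|s^j|+\kappa r_j\le r_j/\nu .$$
By (B2), $\|F'(z^{j+1})-F'(z^j)\|\le\beta\gamma r_j/\nu$. Also $r_j\le L\varepsilon_1$, and Lemma 2.4 shows that $\|A_{j+1}-F'(z^j)\|$ is bounded. Combining these facts with Lemma 2.4 gives
$$W_{j+1}+\|A_{j+1}-A_j\|^2\le W_j+\alpha_4r_j\qquad(j\le k),$$
where $\alpha_4$ is independent of $j$, $k$, $\bar\varepsilon$, $\bar\delta$ and the initial data.

We have $W_0\le(\bar\delta+2\beta\gamma\bar\varepsilon)^2$ and $\sum_{j\le k}r_j\le\frac43L\bar\varepsilon$. Summation yields
$$W_{k+1}+\sum_{j\le k}\|A_{j+1}-A_j\|^2\le w:=(\bar\delta+2\beta\gamma\bar\varepsilon)^2+\tfrac43\alpha_4L\bar\varepsilon. \tag{19}$$
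Choose $\bar\varepsilon$ and $\bar\delta$ so small that
$$w\le1,\qquad \beta\sqrt w+2\gamma L\bar\varepsilon/\nu\le\eta/2 .$$
Then $W_0\le1$ and $|A_0-F'(x^*)|\le\eta/2$. Furthermore, (19) and (B2) give $W_{k+1}\le1$ and
$$|A_{k+1}-F'(x^*)|\le\beta\sqrt{W_{k+1}}+\gamma|z^{k+1}-x^*|\le\eta/2 .$$
By induction, (19) holds for all $k$, and Theorems 2.1–2.3 apply. This proves (a).

By (5), $|\rho^k|\le\eta|s^k|$. Whenever (14) holds, (18) therefore gives $e_{k+1}/e_k\le Lc\eta/(6\nu)\le q$. This proves (b).

By (19), $A_{k+1}-A_k\to0$. So the condition in (c) implies that of Theorem 2.3, and (c) follows.

For a secant update, $\rho^k=(A_{k+1}-A_k)s^k$. Hence (14) gives $r_{k+1}/r_k\le c\beta\|A_{k+1}-A_k\|$ with at most $N$ exceptions. In the exceptional iterations the ratio is at most $1/4$. Since $c\beta\sqrt w\le c\eta\le1/32$, inequality (19) gives
$$\sum_k\Big(\frac{r_{k+1}}{r_k}\Big)^2\le\frac N{16}+c^2\beta^2w\le\frac{N+1}{16}.$$
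Thus $r_{k+1}/r_k\to0$, and the convergence is q-superlinear by (18). The arithmetic–geometric mean inequality, applied to the first $k$ squared ratios, gives
$$r_k\le\Big(\frac{N+1}{16k}\Big)^{k/2}r_0 .$$
The last estimate in (d) now follows from (11). □

**Corollary 2.1.** *Assume (B1)–(B3) and fix $\mu_0\in(0,1]$. Use Broyden's update, and let $A_0$ be the forward-difference Jacobian at $x^0\notin S$ with increment $|G(x^0)|$. For every such $x^0$ close enough to $x^*$, Algorithm 2.2 converges q-superlinearly to a solution. Its first $k$ iterations use $n+k+1$ values of $F$ and no derivatives.*

**Proof.** Broyden's update is a secant update satisfying (B4) and (B5). Since $F'$ is continuous, $A_0\to F'(x^*)$ as $x^0\to x^*$. Apply Theorem 2.4(d). □

## 3. The error bound assumption

We first show that Theorem 2.4 contains Theorem 2.6 of [14].

**Proposition 3.1.** *Suppose that assumptions (A1)–(A5) of [14] hold, and let $\theta$ bound $|B_*^{-1}|$ for all the matrices of Definition 1.2. Then (B1)–(B5) hold. If $\mu_0\le\min\{1,1/(16\theta)\}$, every iteration in Theorem 2.4 is ordinary, so Algorithm 2.2 coincides with Algorithm 2.1 of [14]. Moreover $\hat x=x^*$, and (b) holds without exceptions.*

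**Proof.** By [14, Lemma 2.2], $|G(x)|$ is bounded below by a positive multiple of $|x-x^*|$ near $x^*$. So (B3) holds, and $x^*$ is the only solution in $\mathcal B(x^*,\tilde\varepsilon)$ for small $\tilde\varepsilon$. The other assumptions then follow from their counterparts in [14], and $\hat x=x^*$.

By the remark after (6), the rows selected in (2) at $x^k$ correspond to a matrix $B_*$ of Definition 1.2. For this matrix, $|B-B_*|\le\eta/2\le1/(2\theta)$. Hence $|B^{-1}|\le2\theta$ and rule 1 applies. By (10), inequality (14) holds at every iteration. □

Since $q$ is arbitrary, this also gives the linear convergence in the infinity norm proved in [14].

Next, (B3) cannot be weakened if the estimates (11) are to hold, whatever method is used.

**Proposition 3.2.** *Let $x^*\in S$, $c_0>0$ and $q_0\in(0,1)$. Suppose that every $x^0$ near $x^*$ starts a sequence with*
$$|x^{k+1}-x^k|\le c_0|G(x^k)|,\qquad |G(x^{k+1})|\le q_0|G(x^k)|\qquad(k\ge0).$$
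*Then (B3) holds.*

**Proof.** The steps are summable and the limit belongs to $S$. Its distance from $x^0$ is at most $c_0|G(x^0)|/(1-q_0)$. □

The following problem satisfies (B1)–(B3), but has none of the stronger properties mentioned in Section 1.

**Example 3.1.** Let $\lambda=(x_3-1)^2$, $x^*=(0,0,1)$ and
$$F(x)=(-x_1+x_2-\lambda,\;-x_2+\lambda,\;0).$$
For $x$ near $x^*$, put $v=x_2-\lambda$ and $r=|G(x)|$. Each of $x_1$, $f_1(x)=v-x_1$ and $f_2(x)=-v$ is at least $-r$. Hence
$$-2r\le v\le r,\qquad -r\le x_1\le2r .$$
The point $(0,\lambda,x_3)$ is a solution, so (B3) holds with $\kappa=3$. Assumption (B2) is clear.

Near $x^*$, the set $S$ is the parabola $\{(0,t^2,1+t)\}$. Every one of these solutions is nonisolated and degenerate. The mapping $F$ is not monotone, and every matrix of Definition 1.2 has a zero third row. In particular, the algorithm of [14] is undefined for $A_0=F'(x^*)$.

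The piecewise error bound of [11] fails as well. At $x=(0,0,1+t)$ with small $t\ne0$, rule (2) selects the branch $f_1=0$, $x_2=0$, $f_3=0$. This branch meets $S$ locally only at $x^*$. The point $x$ violates its conditions by $t^2$, but lies at distance $|t|$ from $x^*$.

The last example explains why a search is allowed in rule 3.

**Example 3.2.** Let $T\in\mathbb R^{m\times m}$ be an $R_0$-matrix, which means that $\min\{v,Tv\}=0$ only for $v=0$. Let $b\not\ge0$ be such that $\min\{v,Tv+b\}=0$ is solvable. By [15], the distance from any $v$ to the solution set of this problem is at most a fixed multiple of $|\min\{v,Tv+b\}|$. Define
$$F(u,t)=(Tu+(t-1)^2b,\;0),\qquad x^*=(0,1).$$
Then (B3) holds. For $t\neq1$ this follows by scaling $u$ with $(t-1)^2$, and for $t=1$ it follows from the $R_0$ property and homogeneity.

Take $x=(0,1+\xi)$ with small $\xi>0$, so that $|G(x)|=\xi^2|\min\{0,b\}|$. Suppose that a step of length at most $c_0|G(x)|$ leads to $(u,t)$ and reduces the residual by a factor $q_0$. Then $(t-1)^2=\xi^2(1+O(\xi))$, and $v=u/\xi^2$ satisfies
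$$|\min\{v,Tv+b\}|\le q_0|\min\{0,b\}|+O(\xi).$$
So, under (B3) alone, computing one short and effective step includes the approximate solution of an arbitrary solvable linear complementarity problem with an $R_0$-matrix.

## 4. Final remarks

Theorem 2.4 shows that LCSU methods, with a safeguarded step, need neither an isolated solution nor a nonsingular generalized Jacobian to converge superlinearly. The algorithm does not use the values of $\kappa$, $\gamma$ or $m$. The bound $N$ is independent of the initial data in the stated neighborhoods, and depends on the problem only through $m$, $\kappa$ and $|F'(x^*)|$.

The result has three limitations. It is local in both $x^0$ and $A_0$, although Corollary 2.1 supplies a suitable $A_0$ at the cost of $n$ evaluations. A special iteration may involve up to $2^m$ convex problems for each trial threshold. The constants were chosen to keep the proofs short, and we report no numerical experiments.

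Two questions remain for future work. One is whether rank-revealing factorizations, updated from one iteration to the next, can replace the singular value decomposition. The other is how to combine the method with a globalization based on the Fischer function, as is done in [14] for the regular case.
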